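# Minimax Bias of Offline Policy Evaluation from a Single Bellman Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bias that remains in offline policy evaluation (OPE) when the data do not cover the target policy. A known theorem characterizes this bias by the Bellman residual of an importance weight. Its original proof gets the upper bound from an error identity, and the lower bound from a separate computation of the occupancy measure of a worst-case environment. We show that this computation is unnecessary. The optimal residual is a nonnegative measure on a set that the data never visit, and on that set the Q-function can be made $+1$ or $-1$. One identity therefore gives both bounds. The proof recovers the full theorem, with the same constant, for all integrable weights on finite or continuous spaces.

## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy, given only previously recorded transitions. If the policy leaves the region covered by the records, environments with different values can generate identically distributed data. Part of the estimation error then persists at every sample size.

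The main result of *Offline Policy Interval Estimation without Sufficient Exploration or Realizability*, henceforth [OPI], quantifies this error. Theorem 4.1 there bounds the worst-case bias of the marginal importance sampling (MIS) estimator by the norm of the *distributional Bellman residual* (DBR). It also shows that, at a particular weight, this norm equals the *minimax bias* over all estimators. Our objective is a simpler proof of that theorem.

The error of the MIS estimator is the integral of the Q-function against the DBR. Since the Q-function lies in $[-1,1]$, this gives the upper bound. Our observation is that the lower bound is just the equality case: the worst-case environments have Q-function $\pm1$ wherever the optimal DBR has mass. We never need to calculate where the policy spends its time in those environments.

We discuss earlier work in Section 2 and fix the setting in Section 3. Section 4 states the theorem, and Section 5 explains a convention on which it depends. The complete proof is in Section A.

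**Mathematical notation.** For a finite signed measure $P$ and a function $f$, write $\langle f,P\rangle:=\int f\,\mathrm dP$ and $\mathrm d(f\odot P):=f\,\mathrm dP$. The total variation norm is $\|P\|_{\rm TV}:=\sup_{|f|\le1}\langle f,P\rangle$, which is the total mass when $P\ge0$. A nonnegative measure is *carried by* a set if it vanishes on the complement. The identity operator is $I$, and a star denotes the adjoint under $\langle\cdot,\cdot\rangle$. All sets and functions are measurable.

## 2 Related Work

The relevant arguments fall into two groups, based on error identities and on extreme environments (Table 1).

The first group expresses the MIS error through a Bellman residual. The identity we use underlies the methods of Liu et al. (2018) and Uehara et al. (2020). It is Lemma 1 of Jiang and Huang (2020), and it appears in the proof of Lemma B.1 of [OPI], where it serves only for the upper bound.

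The second group fills in the unobserved part of a model with extreme outcomes, an idea going back to Manski (1990). Absorbing-state versions appear in R-max (Brafman and Tennenholtz, 2002) and MOReL (Kidambi et al., 2020). Jiang and Huang (2020, Section 5.1) connect such environments to their intervals in a tabular setting, and Miyaguchi (2024) studies the worst-case value as a criterion for policy optimization. More recently, van der Laan and Kallus (2026, Section 6.1) bound the value using the occupancy accumulated before coverage is lost. Alif et al. (2026, Theorem 1) find the exact range of values in finite absorbing models.

Table 1: Comparison of arguments under insufficient coverage.

| Work | Main tool | Conclusion |
|---|---|---|
| Jiang and Huang (2020) | Error identities | Valid value intervals |
| Kidambi et al. (2020) | Hitting time | Bound on the cost of pessimism |
| van der Laan and Kallus (2026) | Stopped occupancy | Value bounds |
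| Alif et al. (2026) | Simulation lemma | Exact range in finite absorbing models |
| [OPI] | Error identity and worst-case occupancy | Theorem 4.1 |
| This paper | Error identity alone | Theorem 4.1 |

The only earlier proof of the full theorem that we know is in Section B of [OPI]. We take from it the choice of worst-case environments and the concluding triangle inequality. Our contribution is to evaluate those environments with the error identity, which removes the need for its central Lemma B.2. No result from the works above is assumed.

## 3 Preliminaries

We recall the setting of [OPI].

**Environment and data.** Let $\mathcal X=\mathcal S\times\mathcal A$ be a compact metric state-action space, possibly finite. An environment $\mathcal M=(\iota,T,R)$ consists of an initial state distribution, a transition kernel and a reward kernel with rewards in $[-1,1]$. Fix a policy $\pi$, a discount factor $\gamma\in(0,1)$ and a distribution $\beta$ on $\mathcal X$.

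The dataset consists of $n\ge1$ independent draws from $\iota$ and $n$ independent records $(x_i,s_i',r_i)$, where $x_i\sim\beta$, $s_i'\sim T(x_i)$ and $r_i\sim R(x_i)$. Write $\mathcal M'\sim\mathcal M$ if the two environments give the dataset the same law. Changing $T$ and $R$ on a $\beta$-null set preserves this law.

**Q-function and occupancy measure.** Let $\iota_\pi$ be the initial state-action distribution under $\pi$. Let $T_\pi$ be the Markov operator that advances a state-action measure by one step, and put $\Delta_\pi:=(I-\gamma T_\pi)/(1-\gamma)$. The occupancy measure is $\mu_\pi:=(1-\gamma)\sum_{t\ge0}(\gamma T_\pi)^t\iota_\pi$. The Q-function and the value are

$$
q_{\mathcal M}(x):=\mathbb E_x^{\mathcal M,\pi}\Big[(1-\gamma)\sum_{t\ge1}\gamma^{t-1}r_t\Big],
\qquad
J_{\mathcal M}(\pi):=\langle q_{\mathcal M},\iota_\pi\rangle,
$$

where the expectation is over a trajectory started at $x$. Thus $|q_{\mathcal M}|\le1$. If $\rho(x)$ is the mean reward, conditioning on the first step gives the Bellman equation

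$$
\Delta_\pi^*q_{\mathcal M}=\rho. \tag{1}
$$

**MIS estimator and DBR.** For $w\in L^1(\beta)$, define

$$
\hat J(w):=\frac1n\sum_{i=1}^n w(x_i)r_i,
\qquad
\mathcal R_\pi(w):=\iota_\pi-\Delta_\pi(w\odot\beta).
$$

Grouping the records with equal $x_i$ gives the form of $\hat J(w)$ used in [OPI].

**Minimax bias.** For an integrable estimator $\hat J$, set

$$
\epsilon[\hat J]:=\sup_{\mathcal M'\sim\mathcal M}\big|J_{\mathcal M'}(\pi)-\mathbb E\hat J\big|,
\qquad
\epsilon_\star(\pi):=\inf_{\hat J}\epsilon[\hat J].
$$

As in the proof in [OPI], competing environments may use a *spare state* $\perp$, meaning one with $\beta(\{\perp\}\times\mathcal A)=0$. If $\mathcal S$ has none, adjoin an isolated state that is unreachable in $\mathcal M$, and define $\pi$, $T$ and $R$ there arbitrarily. This changes neither the data, the value nor the DBR.

## 4 Minimax Bias as an Equality Case

In [OPI], the projection $\Pi_\beta$ restricts a measure to $\operatorname{supp}\beta$. We use only that $\Pi_\beta$ is a positive linear contraction in total variation, and that

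$$
P\ge0\quad\Longrightarrow\quad P-\Pi_\beta P\ \text{ is nonnegative and carried by a $\beta$-null set.} \tag{2}
$$

**Definition 4.1** (Projected occupancy and weight, [OPI]). *Let*

$$
\nu:=\sum_{t\ge0}(\gamma T_\pi\Pi_\beta)^t\iota_\pi,
\qquad
\mu_\pi^\sharp:=(1-\gamma)\Pi_\beta\nu,
\qquad
w_\pi^\sharp:=\frac{\mathrm d\mu_\pi^\sharp}{\mathrm d\beta}.
$$

The series converges in total variation to a nonnegative measure. The original statement presupposes that the density $w_\pi^\sharp$ exists. It always does on finite spaces, but it does not if, for example, $\beta$ is uniform on $[0,1]$ and $\iota_\pi$ is a point mass. In such cases, let $\Pi_\beta P$ instead be the absolutely continuous part of $P$ with respect to $\beta$. This operator has the same properties, and with it the density always exists. Everything below holds for either choice.

**Theorem 4.1** ([OPI, Theorem 4.1]). *For every $w\in L^1(\beta)$, and in particular for every bounded $w$,*

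$$
\epsilon_\star(\pi)\le\epsilon[\hat J(w)]\le\|\mathcal R_\pi(w)\|_{\rm TV}
\le\epsilon_\star(\pi)+\frac{1+\gamma}{1-\gamma}\|w-w_\pi^\sharp\|_{L^1(\beta)}. \tag{3}
$$

*Proof (sketch).* In any $\mathcal M'\sim\mathcal M$, the bias of $\hat J(w)$ has size $|\langle q_{\mathcal M'},\mathcal R_\pi(w)\rangle|$, which is at most $\|\mathcal R_\pi(w)\|_{\rm TV}$. At $w_\pi^\sharp$, the DBR is $\nu-\Pi_\beta\nu$, a nonnegative measure on a $\beta$-null set. Making the Q-function $\pm1$ on that set attains the bound with both signs, so no estimator does better. Section A gives every step. $\square$

The same argument identifies all the values compatible with the data.

**Corollary 4.2.** *We have*

$$
\epsilon_\star(\pi)=\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}=1-\mu_\pi^\sharp(\mathcal X)=\|\mu_\pi-\mu_\pi^\sharp\|_{\rm TV}.
$$

*Moreover, $\{J_{\mathcal M'}(\pi):\mathcal M'\sim\mathcal M\}$ is the closed interval with center $\langle\rho,\mu_\pi^\sharp\rangle$ and radius $\epsilon_\star(\pi)$.*

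The proof is in Section B. Corollary 4.2 of [OPI] places the minimax bias between $\|\mu_\pi-\mu_\pi^\sharp\|_{\rm TV}$ and $\frac{1+\gamma}{1-\gamma}$ times that quantity, so its lower bound is always attained. The missing mass is also the measure of uncertainty used by van der Laan and Kallus (2026), and the interval is a discounted counterpart of the one in Alif et al. (2026).

## 5 Role of the Spare State

If $\mathcal S$ is uncountable, a spare state already exists, since only countably many states have positive probability under $\beta$. Our proof then works on the given state space. In general, the convention is needed for the theorem to be true.

**Proposition 5.1.** *For every $\gamma\in(0,1)$, there is a finite instance in which the last inequality of (3) fails if competing environments are confined to the original state space.*

The example is in Section C.

## 6 Conclusion

We have derived both bounds on the minimax bias from one error identity. The projected weight is optimal because its residual is nonnegative and sits where the data leave the Q-function unconstrained.

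The argument depends on the freedom to alter the environment arbitrarily on null sets. Under smoothness or parametric restrictions the upper bound survives, but it need not be attained.

## References

[OPI] *Offline Policy Interval Estimation without Sufficient Exploration or Realizability.* Manuscript.

M. A. K. Alif, A. Mustari, and S. Afrin. Which comparisons can a clinical offline RL benchmark support? Interval reporting for unsupported actions. arXiv:2611.35627, 2026.

R. I. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*, 2020.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

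C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

K. Miyaguchi. Worst-case offline reinforcement learning with arbitrary data support. *NeurIPS*, 2024.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

## A Proof of Theorem 4.1

**The identity.** Both $\mathbb E\hat J(w)=\langle\rho,w\odot\beta\rangle$ and $\mathcal R_\pi(w)$ depend on the environment only through $\iota$ and the law of one record. They may therefore be computed in any $\mathcal M'\sim\mathcal M$. Doing so, and using (1) in $\mathcal M'$, gives

$$
\langle q_{\mathcal M'},\mathcal R_\pi(w)\rangle
=\langle q_{\mathcal M'},\iota_\pi\rangle-\langle\rho',w\odot\beta\rangle
=J_{\mathcal M'}(\pi)-\mathbb E\hat J(w), \tag{4}
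$$

where $\rho'$ is the mean reward of $\mathcal M'$. Since $|q_{\mathcal M'}|\le1$, the second inequality of (3) follows. The first holds by definition.

**Its equality case.** Definition 4.1 gives $\nu=\iota_\pi+\gamma T_\pi\Pi_\beta\nu$, so

$$
\mathcal R_\pi(w_\pi^\sharp)=\iota_\pi-(I-\gamma T_\pi)\Pi_\beta\nu=\nu-\Pi_\beta\nu. \tag{5}
$$

By (2), this measure is nonnegative and carried by a $\beta$-null set $N$, which we enlarge to contain $\{\perp\}\times\mathcal A$.

Let $\mathcal M_\pm$ agree with $\mathcal M$, except that each pair in $N$ pays $\pm1$ and leads to $\perp$. Then $\mathcal M_\pm\sim\mathcal M$. A trajectory started in $N$ stays in $N$, so $q_{\mathcal M_\pm}=\pm1$ on $N$. Hence (4) reads

$$
J_{\mathcal M_\pm}(\pi)=\mathbb E\hat J(w_\pi^\sharp)\pm\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}.
$$

The mean of any estimator is at distance at least $\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}$ from one of these two values. Thus $\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}\le\epsilon_\star(\pi)$. Finally, since $T_\pi$ has norm one,

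$$
\begin{aligned}
\|\mathcal R_\pi(w)\|_{\rm TV}
&\le\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}+\big\|\Delta_\pi\big((w-w_\pi^\sharp)\odot\beta\big)\big\|_{\rm TV}\\
&\le\epsilon_\star(\pi)+\frac{1+\gamma}{1-\gamma}\|w-w_\pi^\sharp\|_{L^1(\beta)}. \qquad\square
\end{aligned}
$$

**Comparison with the original proof.** To find $J_{\mathcal M_+}(\pi)-J_{\mathcal M_-}(\pi)$, [OPI] forms the occupancy measure of the modified environment and extracts its singular part. It then splits the modified transition operator in two, applies a resolvent to the modified flow equation, and solves a scalar equation for the singular mass. Lastly, it matches the answer with a separate calculation of the residual norm. Equation (5) is a one-line form of that last calculation. All the other steps are replaced by substituting $q_{\mathcal M_\pm}=\pm1$ into (4).

## B Proof of Corollary 4.2

The first equality is (3) at $w=w_\pi^\sharp$. By (2) and (5), $\mathcal R_\pi(w_\pi^\sharp)=\iota_\pi-\Delta_\pi\mu_\pi^\sharp$ is nonnegative. Since $\Delta_\pi$ preserves total mass, the norm of this residual is $1-\mu_\pi^\sharp(\mathcal X)$.

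For $P\ge0$ we have $0\le\Pi_\beta P\le P$. Comparing the defining series term by term gives $\mu_\pi^\sharp\le\mu_\pi$. As $\mu_\pi(\mathcal X)=1$, the third equality follows.

By (4) at $w_\pi^\sharp$, every compatible value is within $\epsilon_\star(\pi)$ of $\mathbb E\hat J(w_\pi^\sharp)=\langle\rho,\mu_\pi^\sharp\rangle$. Conversely, replace the reward $\pm1$ in Section A by any $\theta\in[-1,1]$. The Q-function then equals $\theta$ on $N$, and (4) gives the value $\langle\rho,\mu_\pi^\sharp\rangle+\theta\,\epsilon_\star(\pi)$. $\square$

## C Proof of Proposition 5.1

Take one state $s$, two actions $a,b$, the uniform policy and $\beta=\delta_{(s,a)}$. Without a further state, the compatible values are $(\rho(s,a)+\theta)/2$ for $\theta\in[-1,1]$. The minimax bias is therefore $1/2$.

On the other hand, $T_\pi\Pi_\beta\iota_\pi=\iota_\pi/2$, so $\nu=2\iota_\pi/(2-\gamma)$. Equation (5) gives

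$$
\|\mathcal R_\pi(w_\pi^\sharp)\|_{\rm TV}=\frac1{2-\gamma}>\frac12 .
$$

The last inequality of (3) thus fails at the bounded weight $w=w_\pi^\sharp$. $\square$
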